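# Multi-point solution to the Kardar-Parisi-Zhang equation on the half-line

Claude

*Autonomous unpublished manuscript*

## Abstract

**We study the Kardar-Parisi-Zhang (KPZ) equation on the half-line with boundary condition $\partial_xh|_{x=0}=A$, started from a droplet at the wall. The law of the height at the wall is known to be given by a Fredholm Pfaffian. We prove an exact formula for the joint law of the heights at any finite number of points, at a common time $t>0$. For points $x>0$ it holds for every real $A$, including the bound phase. For $A>-1/2$ the wall can be one of the points, and the Pfaffian is recovered when it is the only one. Both the joint generating function and the joint distribution function are absolutely convergent series of contour integrals of Gamma functions. The distribution function is entire. The main tool is an electrostatic inequality that controls the interactions between the points and their mirror images.**

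## 1 Introduction

The KPZ equation [1] is the basic continuum model of a randomly growing interface. We write it as
$$\partial_th=\partial_x^2h+(\partial_xh)^2+\sqrt2\,\xi ,$$
with $\xi$ a standard space-time white noise. On the full line, for the droplet initial condition, the law of the height at one point is given at all times by a Fredholm determinant [2].

This paper concerns the half-line $x\ge0$, with $\partial_xh|_{x=0}=A$ and a droplet at the wall. By definition $h=\log Z$, where $Z$ is the mild solution of
$$\partial_tZ=\partial_x^2Z+\sqrt2\,\xi Z,\qquad(\partial_x-A)Z|_{x=0}=0,\qquad Z(\cdot,0)=\delta_0 .\tag{1}$$
The initial mass is normalized so that $\mathbb EZ(x,t)$ is the Robin heat kernel from $0$ to $x$. For $t>0$ the solution is positive and continuous [3]. It is the partition function of a directed polymer, which binds to the wall when $A<-1/2$ [4].

The law of $h(0,t)$ was first computed for $A=+\infty$, $0$ and $-1/2$ [5, 6, 7]. Krajenbrink and Le Doussal [8] obtained a Fredholm Pfaffian for all $A\ge-1/2$ by the replica Bethe ansatz. Imamura, Mucciconi and Sasamoto [9] proved it and continued it to all real $A$. Stationary initial conditions are treated, again at the wall, in [10, 11]. Das and Serio [12] constructed a line ensemble containing the whole profile, and identified the law of $\int_x^\infty Z(y,t)\,dy$. These works do not give a formula for the joint law of several heights.

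At zero temperature, multi-point Pfaffian formulas are available for half-space growth, last passage and exclusion models [13, 14]. At positive temperature there is a known obstacle. For the half-space log-gamma polymer, Barraquand, Borodin and Corwin [15] found expansions containing products of Gamma functions over all pairs of variables, and their asymptotic analysis remained formal. Similar cross terms occur in the full-space two-point formulas of Nguyen and Zygouras [16], where control of the series is left open. Dimitrov [17] controlled their six-vertex analogues in a restricted range of parameters. The difficulty is that a term with $k$ variables has of order $k^2$ such factors.

Our aim is to extend the finite-time formula of [8, 9] from one height to all finite-dimensional distributions of $h(\cdot,t)$. We start from the log-gamma Pfaffian of [9] and add the observation points one at a time, using the Whittaker transform as in [15, 16]. Each step creates a Fredholm determinant, through a version of the identity of Borodin, Corwin and Remenik [18]. A Gaussian (Hubbard–Stratonovich) average accounts for the wall. To sum the series we view the cross terms as the mutual energy of neutral systems of charges, and bound it by a fraction of their self-energies. This use of positive definiteness goes back to Onsager [19].

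## 2 Presentation of the main results

Fix $t>0$ and $0=x_0<x_1<\dots<x_m$, and set
$$H(x,t)=h(x,t)+\frac t{12},\qquad u=A+\frac12,\qquad c_a=\frac{x_a}{2t},\qquad g_a(z)=\frac{e^{tz^3/3-x_az^2/2}}{\Gamma(u+z)} .$$
For two lists of numbers we write $\Gamma(v\pm w)=\prod_{i,j}\Gamma(v_i\pm w_j)$. A single number counts as a list of length one.

### 2.1 Generating function

The integration variables form *levels*. Level $0$ is a list $X$ of even length $n$. Level $a\in\{1,\dots,m\}$ is a pair of lists $w^a,v^a$ of the same length $k_a$. Let $W$ and $V$ be the concatenations of the $w^a$ and of the $v^a$. Define
$$P(X)=\prod_{i<j}\frac{X_i-X_j}{X_i+X_j}\,\frac{\sin\pi(X_i-X_j)}{\sin\pi(X_i+X_j)},$$
$$D(w,v)=\det\Big[\frac1{v_i-w_j}\Big]\det\Big[\frac{\pi}{\sin\pi(w_i-v_j)}\Big]=\frac{\Gamma(v-w)\Gamma(w-v)}{\prod_{i\ne j}\Gamma(v_i-v_j)\Gamma(w_i-w_j)},\tag{2}$$
$$C_{ab}=\frac{\Gamma(w^b-v^a)\,\Gamma(v^b-w^a)}{\Gamma(w^b-w^a)\,\Gamma(v^b-v^a)} .$$
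The two forms of $D$ agree by Cauchy's determinant formula. The interaction between all variables is
$$M=P(X)\prod_i\Gamma(2X_i)\;\frac{\Gamma(W-X)\Gamma(V+X)}{\Gamma(V-X)\Gamma(W+X)}\;\frac{\prod_{i<j}\Gamma(W_i+W_j)\prod_{i\le j}\Gamma(V_i+V_j)}{\Gamma(V+W)}\;\prod_{a=1}^mD(w^a,v^a)\prod_{1\le a<b\le m}C_{ab}.$$
Time, positions and the boundary parameter enter through
$$U=\prod_i\Gamma(u-X_i)g_0(X_i)\prod_{a=1}^m\prod_{i=1}^{k_a}\frac{g_a(v_i^a)}{g_a(w_i^a)} .$$
We also set $s_0=\sum_iX_i$ and $s_a=\sum_i(v^a_i-w^a_i)$ for $a\ge1$.

To specify the contours, choose $0<\delta<1$ smaller than all $c_a-c_{a-1}$. If $u>0$, require also $\delta<2u$ and put $\eta=0$. If $u\le0$, let $\eta\ge0$ be any smooth compactly supported function with $\eta(0)\ge-u$. The contours, oriented upwards, are
$$X_i\in\tfrac\delta2+i\mathbb R,\qquad w_i^a\in\{c_a-\tfrac\delta2+\eta(y)+iy\},\qquad v_i^a\in\{c_a+\tfrac\delta2+\eta(y)+iy\}.$$
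For a function $F$ of the variables, let
$$\mathcal S[F]=\sum_{n\text{ even}}\ \sum_{k_1,\dots,k_m\ge0}\frac1{n!\,\prod_ak_a!^2}\int F\ \prod_i\frac{dX_i}{2i\pi}\prod_{a,i}\frac{dw_i^a}{2i\pi}\frac{dv^a_i}{2i\pi}.$$

**Theorem 2.1.** *Let $Z$ solve (1).*

*(i) If $A>-1/2$, then for all $m\ge0$ and $\varsigma_0,\dots,\varsigma_m>0$,*
$$\mathbb E\Big[\exp\Big(-\sum_{a=0}^m\varsigma_ae^{H(x_a,t)}\Big)\Big]=\mathcal S\Big[MU\prod_{a=0}^m\varsigma_a^{s_a}\Big].\tag{3}$$

*(ii) For every $A\in\mathbb R$ and $m\ge1$, formula (3) holds without the wall: the index $a=0$ is omitted on both sides and only $n=0$ is kept.*

*In both cases the integrals and the series converge absolutely.*

For $m=0$, the right side of (3) is the expansion of the Fredholm Pfaffian of [8, 9]; the computation is the one leading to (11) below. Since $h(\cdot,t)$ is continuous, part (ii) determines the law of the whole profile on $[0,\infty)$ for every $A$.

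Formula (3) can also be read as a solution at the wall for a larger class of initial conditions.

**Corollary 2.2.** *Let $Z'$ solve (1) with the initial condition $\sum_a\varsigma_a\delta_{x_a}$ instead of $\delta_0$, where the term $a=0$ is allowed only if $A>-1/2$. Then $\mathbb E\exp(-e^{t/12}Z'(0,t))$ equals the corresponding series of Theorem 2.1.*

Indeed, the Robin heat kernel is symmetric. Reversing time in the chaos series therefore shows that $Z'(0,t)$ has the law of $\sum_a\varsigma_aZ(x_a,t)$.

### 2.2 Distribution function

The Laplace transform can be inverted explicitly at finite time.

**Theorem 2.3.** *If $A>-1/2$, then for all real $h_0,\dots,h_m$,*
$$\mathbb P\big(H(x_a,t)\le h_a\text{ for }0\le a\le m\big)=\mathcal S\Big[MU\prod_{a=0}^m\frac{e^{-h_as_a}}{\Gamma(1-s_a)}\Big].\tag{4}$$
*For every $A\in\mathbb R$ the same formula holds without the wall. In both cases the series converges absolutely and defines an entire function of the $h_a$. In particular these heights have a real-analytic joint density.*

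On the contours, $U$ has Gaussian decay in every variable, and the other factors grow at most exponentially. By Cauchy's theorem, each term of (3) and (4) is independent of $\delta$ and $\eta$. In the proofs we may therefore take $\delta$ small and $\eta$ slowly varying.

## 3 An electrostatic inequality

Let $0<\delta\le1/4$. We identify a $C^1$ function $\gamma:\mathbb R\to\mathbb R$ with the curve $\{\gamma(y)+iy\}$. Its translates by $\pm\delta/2$ are denoted $\gamma^\pm$, and the closed region between them is its *strip*. We write $y=\operatorname{Im}z$ for the height of a point $z$, and $Y=y-y'$ for a pair $z,z'$.

A *charge* on $\gamma$ is a pair of lists $w\in(\gamma^-)^k$, $v\in(\gamma^+)^k$. With $[z]$ the unit mass at $z$, put
$$\rho=\sum_i([w_i]-[v_i]),\qquad\nu(y)=\#\{i:\operatorname{Im}w_i<y\}-\#\{i:\operatorname{Im}v_i<y\}.$$
Let $J$ be the chain made of $\gamma$, run upwards with multiplicity $\nu$, and of the $2k$ horizontal segments joining the points to $\gamma$, run to the right. Then, for $C^1$ functions $\varphi$ on the strip,
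$$\int\varphi\,d\rho=-\int_Jd\varphi .\tag{5}$$
We write $\|\nu\|$ for the norm in $L^2(\mathbb R)$ and $\psi$ for the digamma function.

**Proposition 3.1.** *Fix $L\ge1$ and $d>0$. For every small enough $\delta$ there are $\kappa,C>0$ and $\varepsilon\in(0,\frac12]$ with the following property. Suppose that $\gamma_1,\dots,\gamma_L$ satisfy*
$$\gamma_{a+1}-\gamma_a\ge d,\qquad|\gamma_a'(y)|\le\frac{\varepsilon}{\log(e+|y|)} .\tag{6}$$
*Then for any charges $(w^a,v^a)$ of sizes $k_a\ge0$ on these curves,*
$$\mathcal W:=\prod_aD(w^a,v^a)\prod_{a<b}C_{ab}\qquad\text{satisfies}\qquad|\mathcal W|\le C^{\sum_ak_a}\,e^{-\kappa\sum_a\|\nu_a\|^2}.$$

*Proof.* Assume $\delta\le d/2$. In this proof $C$ and the $O(\cdot)$ terms depend only on $L$ and $d$, while $C_\delta$ may also depend on $\delta$. We use
$$\psi'(z)=\int_0^\infty\varpi(\omega)e^{-\omega z}d\omega,\qquad\varpi(\omega)=\frac{\omega}{1-e^{-\omega}}\ge1 .$$

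*Step 1: the size of a charge.* Cut $\mathbb R$ into cells of length $\delta$. Let $p$ be the sum, over cells, of the square of the number of points with height in the cell. With $\hat\nu(\omega)=\int\nu(y)e^{i\omega y}dy$, define
$$Q=\int_0^\infty\varpi(\omega)e^{-\delta\omega}|\hat\nu(\omega)|^2d\omega+\frac p{12}.$$
Let $\mathsf n_l$ count the points with height in $[l,l+1)$, and put $j_l=\int_l^{l+1}|\nu|+\delta\mathsf n_l$. The length of $J$ in this slab, counted with multiplicity, is at most $2j_l$. We claim that
$$\|\nu\|^2+\delta\sum_l\mathsf n_l^2+\sum_lj_l^2\le CQ.\tag{7}$$

The second term is at most $Cp$ by Cauchy–Schwarz. For the first, the frequencies $\omega\le1/\delta$ are controlled by the integral in $Q$. Let $\nu_\delta(y)$ be the average of $\nu$ over $[y-\delta,y+\delta]$. Then $|\nu-\nu_\delta|$ is at most the number of points with height in that interval, so $\|\nu-\nu_\delta\|^2\le C\delta p$. This controls the other frequencies, because $1-\sin(\delta\omega)/(\delta\omega)\ge1-\sin1$ there. The third term is bounded by the first two.

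*Step 2: self-energy on a vertical line.* Put
$$\Phi(z)=\tfrac12\log|\Gamma(z)\Gamma(-z)|=\tfrac12\log\frac{\pi}{|z\sin\pi z|}.$$
We may assume that the points are distinct, as otherwise $D=0$. By (2),
$$-\log|D|=\iint_{z\ne z'}\Phi(z-z')\,d\rho\,d\rho .$$
Suppose first that $\gamma$ is constant. Opposite charges interact through the even function $\Phi_\delta(Y)=\Phi(\delta+iY)$. Like charges interact through
$$\Phi(iY)\ge\Phi_\delta(Y)+\tfrac14\log(1+\delta^2/Y^2).$$
At least $p/2-2k$ ordered pairs of distinct like charges share a cell, and $\frac14\log2>\frac16$. Hence
$$-\log|D|\ge\iint\Phi_\delta(y-y')\,d\nu(y)\,d\nu(y')+\frac p{12}-C_\delta k .$$
From $\Gamma(z)\Gamma(-z)=-\Gamma(1+z)\Gamma(1-z)/z^2$ we get
$$-\Phi_\delta''(Y)=\int_0^\infty\big[\varpi(\omega)e^{-\omega}\cosh\delta\omega+\omega e^{-\delta\omega}\big]\cos(\omega Y)\,d\omega .$$
The bracket is at least $\varpi(\omega)e^{-\delta\omega}$. Two integrations by parts give $-\log|D|\ge Q-C_\delta k$.

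*Step 3: self-energy on a curve.* Write $z=\gamma(y)+z_0$ with $z_0=x+iy$, $|x|\le\delta/2$. We compare $\Phi(z-z')$ with $\Phi(z_0-z_0')$. The two arguments differ by a real number of size at most $\varepsilon|Y|$.

Since $|\operatorname{Re}\cot\pi(x+iY)|\le1/\sinh(2\pi|Y|)$ for all real $x$, the sine factor changes $\Phi$ by $O(\varepsilon e^{-|Y|})$. Its total effect is $O(\varepsilon\sum\mathsf n_l^2)$.

The other factor involves $\log|z-z'|-\log|z_0-z_0'|$, which is $O(\varepsilon)$. For $|Y|\ge1$ its first derivatives in the coordinates $z_0,z_0'$ are $O(\varepsilon/|Y|)$. Its mixed derivatives, one in each point, are $O(\varepsilon/Y^2)$. Split it by a smooth cutoff in $Y$ into parts supported in $|Y|\le2$ and in $|Y|\ge1$. The first contributes $O(\varepsilon\sum\mathsf n_l^2)$. By (5) in both variables, the second contributes $O(\varepsilon\sum j_l^2)$. With (7) we obtain
$$-\log|D|\ge(1-C_\delta\varepsilon)Q-C_\delta k.\tag{8}$$

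*Step 4: mutual energy.* For $a<b$, formula (5) gives
$$\log|C_{ab}|=\operatorname{Re}\int_{J_b}\int_{J_a}\psi'(\zeta)\,dz'\,dz,\qquad\zeta=z-z'.$$
Here $\operatorname{Re}\zeta\ge d/2+\Delta$, where $\Delta=\gamma_a(y)-\gamma_a(y')$ satisfies $|\Delta|\le|Y|/2$. In this region $1/\zeta=O((1+|Y|)^{-1})$, while $\psi'(\zeta)-1/\zeta$ and $\psi''(\zeta)$ are $O((1+|Y|)^{-2})$.

Errors will be measured by the kernel
$$E(y,y')=\frac1{1+|Y|}\Big(\frac1{\log(e+|y|)}+\frac1{\log(e+|y'|)}\Big).$$
It is bounded on $L^2(\mathbb R)$ and on $\ell^2(\mathbb Z)$, by Schur's test with the function $(1+|y|)^{-1/2}$. Integrating (6) gives $|\Delta|\le C\varepsilon|Y|/\log(e+|y|)$, so that $|\Delta|(1+|Y|)^{-2}\le C\varepsilon E(y,y')$.

Consider first $z$ on a horizontal segment of $J_b$. Let $f$ be the step function whose value on $[l,l+1)$ is the integral of $dz'$ over the part of $J_a$ in that slab. Then $\|f\|^2\le CQ_a$, and
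$$\int_{J_a}\psi'(\zeta)\,dz'=\int\frac{f(y')\,dy'}{\gamma_b(y)-\gamma_a(y)+i(y-y')}+O\Big(\sum_l\big[(1+|y-l|)^{-2}+E(y,l)\big]j_{a,l}\Big).$$
The Cauchy integral of $f$ belongs to the Hardy space $H^2$ of the right half-plane, and it is evaluated at a point of real part at least $d$. By the nontangential maximal theorem, the suprema of the left side over the slabs form a sequence of $\ell^2$ norm at most $CQ_a^{1/2}$. The horizontal segments of $J_b$ therefore contribute at most
$$C\delta\Big(\sum_l\mathsf n_{b,l}^2\Big)^{1/2}Q_a^{1/2}\le C\sqrt{\delta\,Q_aQ_b}.$$
The same argument bounds the pairing of the horizontal segments of $J_a$ with the rest of $J_b$.

It remains to consider $z\in\gamma_b$ and $z'\in\gamma_a$, where
$$dz\,dz'=(i+\gamma_b'(y))(i+\gamma_a'(y'))\,\nu_b(y)\nu_a(y')\,dy\,dy'.$$
Dropping the slopes changes the kernel by $O(\varepsilon E)$. Define
$$\mathsf K(x+iY)=\operatorname{Re}\psi'(\delta+|x|+iY)=\int_0^\infty\varpi(\omega)e^{-\delta\omega}e^{-\omega|x|}\cos(\omega Y)\,d\omega .$$
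If $\operatorname{Re}\zeta<0$ then $|\operatorname{Re}\zeta|\le|\Delta|$. Hence $|\operatorname{Re}\psi'(\zeta)-\mathsf K(\zeta)|\le C(\delta+|\Delta|)(1+|Y|)^{-2}$, and altogether
$$\log|C_{ab}|=-\iint\mathsf K\big(\gamma_b(y)-\gamma_a(y')+iY\big)\,\nu_b(y)\nu_a(y')\,dy\,dy'+O\big((\sqrt\delta+\varepsilon)\sqrt{Q_aQ_b}\big).$$

*Step 5: positivity.* The function $\mathsf K$ is positive definite on $\mathbb R^2$. So the sum of the last double integral over all ordered pairs $(a,b)$, including $a=b$, is nonnegative. For $a=b$, replacing $\mathsf K(\Delta+iY)$ by $\mathsf K(iY)$ costs at most $C_\delta\varepsilon E$. Each diagonal term is therefore at most $(1+C_\delta\varepsilon)Q_a$. It follows that
$$\sum_{a<b}\log|C_{ab}|\le\Big(\frac12+C\sqrt\delta+C_\delta\varepsilon\Big)\sum_aQ_a .$$
Combine this with (8), choosing first $\delta$ and then $\varepsilon$ small. We get $\log|\mathcal W|\le-\frac14\sum Q_a+C_\delta\sum k_a$, and (7) concludes the proof. ∎

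The factor $e^{-\kappa\|\nu\|^2}$ absorbs mild one-body terms.

**Lemma 3.2.** *Let $\gamma$ obey the slope bound in (6). Let $\varphi$ be analytic near its strip, with $\varphi'$ bounded there and tending to a real limit as $|y|\to\infty$. For every $\kappa'>0$ and every charge,*
$$\Big|\operatorname{Re}\int\varphi\,d\rho\Big|\le\kappa'\|\nu\|^2+Ck ,$$
*where $C$ depends only on $\kappa'$, the bound on $\varphi'$ and its rate of convergence.*

*Proof.* In (5) the horizontal segments contribute $O(k)$. On $\gamma$, the function $\operatorname{Re}[\varphi'(z)(i+\gamma'(y))]$ is bounded, and is at most $\kappa'$ in modulus outside a bounded interval. Use $|\nu|\le k$ inside the interval and $|\nu|\le\nu^2$ outside. ∎

## 4 The half-space log-gamma polymer

Let $\theta>0$, $N\ge1$ and $\alpha\in(0,\infty)^N$, and put $\alpha_i=\theta$ for $i>N$. Assume $\alpha_i+u>0$ for all $i$. The sites $i\ge j\ge1$ carry independent inverse-gamma weights, of parameter $\alpha_i+\alpha_j$ if $i>j$ and $\alpha_i+u$ if $i=j$. Let $\mathcal Z(i,j)$ be the sum, over up-right paths from $(1,1)$ to $(i,j)$ in this octant, of the product of the weights. We denote expectations by $\mathbb E_\alpha$.

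### 4.1 Known results

We use four results from the literature.

**(K1) Whittaker functions** (see [20, 21, 22]). The $\mathfrak{gl}_N$ Whittaker function $\Psi_z(q)$, $q\in\mathbb R^N$, is entire in $z\in\mathbb C^N$. Our convention is $\Psi_z(q)=e^{-zq}$ for $N=1$. It satisfies $|\Psi_z|\le\Psi_{\operatorname{Re}z}$, and $\Psi_{z+c}=e^{-c\sum q_i}\Psi_z$ for a scalar $c$. It is an eigenfunction of $\mathsf H=\sum_i\partial_{q_i}^2-2\sum_ie^{q_{i+1}-q_i}$ with eigenvalue $\sum z_i^2$.

The transform $f\mapsto\int f\,\Psi_{-\lambda}\,dq$ diagonalizes $\mathsf H$. It is unitary from $L^2(\mathbb R^N)$ to the symmetric square integrable functions on $(i\mathbb R)^N$, for the measure $\frac1{N!}\prod_{i\ne j}\Gamma(\lambda_i-\lambda_j)^{-1}\prod_i\frac{d\lambda_i}{2i\pi}$. For $\operatorname{Re}(\lambda_i+\lambda'_j)>0$, Stade's identity reads
$$\int e^{-\varsigma e^{q_1}}\Psi_{-\lambda}\Psi_{-\lambda'}\,dq=\varsigma^{-\sum(\lambda_i+\lambda_i')}\,\Gamma(\lambda+\lambda').$$

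**(K2) The half-space Whittaker process** ([21, Section 5], [20], [15, Section 6]). Let $u>0$ and $r\ge0$. The sequence $(\log\mathcal Z(N+l,N))_{0\le l\le r}$ has the law of the first coordinates of random vectors $q^0,\dots,q^r\in\mathbb R^N$. Their joint density is a nonnegative function independent of $\alpha$, multiplied by $\Psi_\alpha(q^r)/\mathcal N_r(\alpha)$, where
$$\mathcal N_r(\alpha)=\prod_{i<j\le N}\Gamma(\alpha_i+\alpha_j)\prod_{i\le N}\Gamma(\alpha_i+u)\Gamma(\alpha_i+\theta)^r .\tag{9}$$

**(K3) The Pfaffian at the wall** ([9, Theorem 5.10]). Let $1/N<\delta/2<\min(\frac12,u,\alpha_1,\dots,\alpha_N)$. Then $\mathbb E_\alpha e^{-\varsigma\mathcal Z(N,N)}=\mathrm{Pf}(\mathsf J-\mathsf L)_{L^2(-\log\varsigma,\infty)}$, where $\mathsf J$ is the standard symplectic kernel and
$$\mathsf L=\begin{pmatrix}K&-\partial_2K\\-\partial_1K&\partial_1\partial_2K\end{pmatrix},\qquad K(r,r')=\iint_{(\delta/2+i\mathbb R)^2}\frac{dX\,dX'}{(2i\pi)^2}\,e^{-rX-r'X'}g(X)g(X')\frac{\sin\pi(X-X')}{\sin\pi(X+X')},$$
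$$g(X)=\Gamma(2X)\frac{\Gamma(u-X)\Gamma(\alpha-X)}{\Gamma(u+X)\Gamma(\alpha+X)} .\tag{10}$$

**(K4) Convergence to the continuum** ([23]; see also [24, 12]). Let $u\in\mathbb R$ and $\alpha_i=\theta$ for all $i$, and put $\widetilde{\mathcal Z}(i,j)=(\theta-\frac12)^{i+j}\mathcal Z(i,j)$. In our units the result is the following. Along a sequence $\theta\to\infty$ with $N=t\theta^2+O(\theta)$, the linearly interpolated process $x\mapsto\widetilde{\mathcal Z}(N+x\theta/2,N-x\theta/2)$ converges in law to $Z(\cdot,t)$, uniformly on compact sets.

We need (K3) as a series. Expand the Fredholm Pfaffian, pull the contour integrals out of the term of order $k$, and integrate over $r_1,\dots,r_k$. That term becomes
$$\frac{(-1)^k}{k!}\int\mathrm{Pf}\Big[\frac{\sin\pi(X_i-X_j)}{\sin\pi(X_i+X_j)}\Big]\prod_{l=1}^k\frac{X_{2l}}{X_{2l-1}+X_{2l}}\prod_{i=1}^{2k}\varsigma^{X_i}g(X_i)\frac{dX_i}{2i\pi}.$$
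Antisymmetrization turns the middle product into $(-1)^k\frac{k!}{(2k)!}\mathrm{Pf}\big[\frac{X_i-X_j}{X_i+X_j}\big]$. Schur's Pfaffian identity, in the variables $X_i$ and $\tan\pi X_i$, then gives
$$\mathbb E_\alpha e^{-\varsigma\mathcal Z(N,N)}=\sum_{n\text{ even}}\frac1{n!}\int P(X)\prod_{i=1}^n\varsigma^{X_i}g(X_i)\frac{dX_i}{2i\pi}.\tag{11}$$

### 4.2 Adding one point

Let $u>0$, and let $F$ be a $[0,1]$-valued function of $\mathcal Z(N,N),\dots,\mathcal Z(N+r,N)$. By (K2),
$$\mathcal N_r(\alpha)\,\mathbb E_\alpha F=\int\Psi_\alpha(q)\beta(q)\,dq$$
for some $\beta\ge0$ independent of $\alpha$. Hence $\mathbb E_zF$ extends analytically to $\operatorname{Re}z_i>0$, with $|\mathcal N_r(z)\mathbb E_zF|\le\mathcal N_r(\operatorname{Re}z)$. Put
$$\Sigma_\alpha(dz)=\frac1{N!}\,\frac{\Gamma(z-\alpha)}{\prod_{i\ne j}\Gamma(z_i-z_j)}\prod_{i=1}^N\frac{dz_i}{2i\pi}.$$

**Lemma 4.1.** *Let $\mathcal C$ be a Lipschitz graph over the imaginary axis, on which $\operatorname{Re}z$ is bounded below by a positive constant and is $o(|\operatorname{Im}z|)$. Suppose that it crosses $\mathbb R$ at $c>\max\alpha_i$. Then*
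$$\mathbb E_\alpha\big[Fe^{-\varsigma\mathcal Z(N+r,N)}\big]=\int_{\mathcal C^N}\Sigma_\alpha(dz)\,\varsigma^{\sum(\alpha_i-z_i)}\frac{\mathcal N_r(z)}{\mathcal N_r(\alpha)}\,\mathbb E_zF,\tag{12}$$
*provided that the integral converges absolutely.*

*Proof.* By Stade's identity, $f=e^{-\varsigma e^{q_1}}\Psi_{\alpha-c}$ lies in $L^2$. For $\tau>0$, (K1) gives
$$e^{-c\sum q_i}\,e^{\tau\mathsf H}f=\int_{(c+i\mathbb R)^N}\Sigma_\alpha(dz)\,\varsigma^{\sum(\alpha_i-z_i)}e^{\tau\sum(z_i-c)^2}\,\Psi_z .$$
Integrate both sides against $\beta/\mathcal N_r(\alpha)$.

By the Feynman–Kac formula, the left side above lies between $0$ and $e^{\tau\sum(\alpha_i-c)^2}\Psi_\alpha$. It tends almost everywhere to $e^{-\varsigma e^{q_1}}\Psi_\alpha$ along a sequence $\tau\to0$. Its integral thus tends to the left side of (12).

On the right, all factors except the Gaussian are bounded by $\exp(C\sum(1+|z_i|)\log(2+|z_i|))$ between $c+i\mathbb R$ and $\mathcal C$. So the contours can be moved to $\mathcal C$. There the Gaussian is bounded uniformly in $\tau\le1$, and dominated convergence applies. ∎

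## 5 From $N$-fold integrals to a convergent series

In this section $u>0$, $\theta$ is large and $N=t\theta^2+O(\theta)$. Put
$$r_a=2\lfloor x_a\theta/2\rfloor,\qquad\mathcal Z_a=e^{(2N+r_a)\psi(\theta)}\mathcal Z(N+r_a,N).$$
We treat the case without the wall at the same time. In that case $\varsigma_0=0$, level $0$ is empty, and the condition $\delta<2u$ is not needed.

### 5.1 Contours and bounds

The discrete analogue of $\varsigma_a^zg_a(z)$ is
$$G_a^\alpha(z)=\frac{\varsigma_a^z\,e^{(2N+r_a)\psi(\theta)z}}{\Gamma(u+z)}\,\frac{\Gamma(\alpha-z)}{\Gamma(\alpha+z)}\Big(\frac{\Gamma(\theta)}{\Gamma(\theta+z)}\Big)^{r_a}.$$
For $\alpha=(\theta,\dots,\theta)$ it equals $\varsigma_a^ze^{\Lambda_a(z)+Bz}/\Gamma(u+z)$, where $B$ is a constant and
$$\Lambda_a(z)=N\log\frac{\Gamma(\theta-z)}{\Gamma(\theta+z)}-r_a\log\frac{\Gamma(\theta+z)}{\Gamma(\theta)}+(2N+r_a)\psi(\theta)z-Bz .$$
Taylor's formula gives $\Lambda_a(z)+Bz\to tz^3/3-x_az^2/2$, locally uniformly as $\theta\to\infty$. For fixed $\theta$ and $a\ge1$, however, $e^{\Lambda_a}$ grows along every vertical line. This is why we need curved contours. Set
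$$T(y)=\theta^2\log\Big(1+\frac{y^2}{\theta^2}\Big),\qquad\sigma(y)=1+\frac{|y|}{\theta\log(2+|y|/\theta)} .$$
The function $T$ increases to $y^2$ as $\theta\to\infty$. Hence, for fixed $\kappa,p>0$, we have $e^{-\kappa T(y)}\le C(1+|y|)^{-p}$ uniformly in large $\theta$.

**Lemma 5.1.** *There are positive constants $B,d,\kappa,C$ and, for all large $\theta$, even $C^1$ functions $\gamma_0=0,\gamma_1,\dots,\gamma_m$ with the following properties.*

1. *$\operatorname{Re}\Lambda_a$ is constant on $\gamma_a$, and $\operatorname{Re}\Lambda_a'(z)\le-\kappa T(y)$ when $|\operatorname{Re}z-\gamma_a(y)|\le2$.*
2. *$\gamma_a(0)=c_a$ and $|\gamma_a'(y)|\le\dfrac{C\log\theta}{\theta\log(e+|y|)}$.*
3. *For $a\ge1$, we have $\gamma_a-\gamma_{a-1}\ge d$ and $\kappa\sigma\le\gamma_a\le C\sigma$.*

The proof is in Appendix A. Put $\gamma_{-a}(y)=-\gamma_a(-y)$. Fix $\delta$ small enough for Proposition 3.1 with $L=2m+1$ and this $d$. Take $\theta$ so large that $\gamma_{-m},\dots,\gamma_m$ satisfy (6) with $\varepsilon/2$ in place of $\varepsilon$.

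Let $\mathcal S_a$ be the operation $\mathcal S$ restricted to the levels $0,\dots,a$, with $X_i\in\gamma_0^+$, $w_i^b\in\gamma_b^-$ and $v_i^b\in\gamma_b^+$. With $M$ built from these levels, define
$$I_a^\alpha=M\prod_i\Gamma(u-X_i)G_0^\alpha(X_i)\prod_{b=1}^a\prod_i\frac{G^\alpha_b(v_i^b)}{G^\alpha_b(w_i^b)} .$$
Let $\Omega_a$ be the open region to the right of $\gamma_a^+$. We regard level $0$ as the charge $(w^0,v^0)=(-X,X)$ on $\gamma_0$.

**Lemma 5.2.** *For $\alpha=(\theta,\dots,\theta)$ there are $C,\kappa>0$, independent of $\theta$, such that*
$$|I_a^\alpha|\le C^{n+\sum k_b}\exp\Big(-\kappa\sum_zT(\operatorname{Im}z)-\kappa\sum_{b=0}^a\|\nu_b\|^2\Big),\tag{13}$$
*where $z$ runs over all integration variables. For fixed $\theta$, such a bound holds uniformly for $\alpha$ in compact subsets of $\Omega_a^N$. In particular $\mathcal S_a[I^\alpha_a]$ is analytic on $\Omega_a^N$.*

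*Proof.* For $1\le b\le a$, place the mirror charge $(w^{-b},v^{-b})=(-v^b,-w^b)$ on $\gamma_{-b}$. Let $\mathcal W$ be the product of Proposition 3.1 for the levels $-a,\dots,a$.

The mirror charges have the same factors $D$ as the original ones, and $C_{-b',-b}=C_{bb'}$ for $0\le b<b'$. Moreover
$$D(-X,X)=P(X)^2\prod_i\Gamma(2X_i)\Gamma(-2X_i),\qquad\prod_{b,b'\ge1}C_{-b,b'}=\frac{\Gamma(W+W)\Gamma(V+V)}{\Gamma(V+W)^2}.$$
Therefore
$$M^2=\mathcal W\prod_i\frac{\Gamma(2X_i)}{\Gamma(-2X_i)}\prod_i\frac{\Gamma(2V_i)}{\Gamma(2W_i)} .$$
Proposition 3.1 bounds $\mathcal W$. By property 1 of Lemma 5.1, the factors $e^{\pm\Lambda_b}$ supply $e^{-\kappa\delta T(y)/2}$ for each variable. The remaining factors at level $0$ grow at most polynomially in each $X_i$. At a level $b\ge1$ they have the modulus of $\exp(-\int\varphi\,d\rho_b)$, where
$$\varphi(z)=(B+\log\varsigma_b)z+\tfrac12\log\Gamma(2z)-\log\Gamma(u+z),\qquad\varphi'(z)=B+\log(2\varsigma_b)+O(1/|z|).\tag{14}$$
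Lemma 3.2 absorbs these factors, uniformly in $\theta$.

A general $\alpha$ multiplies the integrand by $\exp(-\frac12\int\chi\,d\rho_0-\sum_{b\ge1}\int\chi\,d\rho_b)$, where
$$\chi(z)=\sum_j\Big[\log\frac{\Gamma(\alpha_j-z)}{\Gamma(\theta-z)}-\log\frac{\Gamma(\alpha_j+z)}{\Gamma(\theta+z)}\Big].\tag{15}$$
This function is analytic near the strips of $\gamma_0,\dots,\gamma_a$, with $\chi'=O(1/|z|)$ at infinity. Lemma 3.2 applies again. ∎

### 5.2 A Fredholm determinant identity

Fix $\theta$, a level $a\ge1$, and distinct real $\alpha_j$ within $1/8$ of $\theta$. Let $\Omega$ be the closed region to the right of $\gamma_a^-$. Let $\mathcal C\subset\Omega$ be a Lipschitz graph that agrees with $\gamma_a^-$ outside a bounded set and crosses $\mathbb R$ at $\theta+\frac12$. The next lemma adapts the identity of [18] to our unbounded contours.

**Lemma 5.3.** *Let $\phi$ be analytic near $\Omega$, with $\phi'(z)\to0$ as $z\to\infty$ in $\Omega$. Put*
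$$G(z)=G_a^\alpha(z)\,\Gamma(2z)^{1/2}e^{-\phi(z)},\qquad f(z)=\Gamma(\alpha-z)/G(z).$$
*Then*
$$\int_{\mathcal C^N}\Sigma_\alpha(dz)\prod_{i=1}^N\frac{f(z_i)}{f(\alpha_i)}=\sum_{k\ge0}\frac1{k!^2}\int_{(\gamma_a^-)^k}\int_{(\gamma_a^+)^k}D(w,v)\prod_{i=1}^k\frac{G(v_i)}{G(w_i)}\frac{dv_i}{2i\pi}\frac{dw_i}{2i\pi}.\tag{16}$$

*Proof.* Move $\gamma_a$ to the right, inside a bounded set, to a Lipschitz graph $\gamma$ with $\gamma(0)=\theta-\frac12$. The two contours move together, so no pole is met and the terms on the right of (16) do not change.

We need two estimates. First, by Lemma 5.1, (14) and (15),
$$|G(v)/G(w)|\le Ce^{|\operatorname{Im}(v-w)|}(1+|v|)^{-3}(1+|w|)^{-3}\tag{17}$$
for $w\in\gamma^-$ and for $v$ between $\gamma^+$ and $\gamma^++1$, away from the $\alpha_j$. Second, by the functional equation of $\Gamma$, the ratio $\mu(z)=G(z+1)/G(z)$ is analytic on and to the right of $\gamma^-$. It satisfies $|\mu(z)|\le C(1+|z|)^{-3}$ there.

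Let $\mathcal H$ be the Hilbert space of analytic functions to the right of $\gamma$ that are square integrable for the area measure weighted by $(1+|z|)^{-3}$. Its norm is dominated by the supremum norm. So the functions $e_w(z)=1/(z-w)$, $w\in\gamma^-$, are bounded in $\mathcal H$. For $v$ on or to the right of $\gamma^+$, the evaluation $\mathrm{ev}_v$ has norm at most $C(1+|v|)^{3/2}$. By (17),
$$\mathcal K=\int_{\gamma^-}\frac{dw}{2i\pi}\int_{\gamma^+}\frac{dv}{2i\pi}\,\frac{\pi}{\sin\pi(w-v)}\frac{G(v)}{G(w)}\;e_w\otimes\mathrm{ev}_v$$
converges in trace norm. The Fredholm expansion of $\det(I+\mathcal K)$, symmetrized in $w$, is the right side of (16).

Define $\mathcal Ah(z)=\mu(z)h(z+1)$. Cauchy's formula gives $\mathcal A=\int_{\gamma^-}\frac{dw}{2i\pi}\,\mu(w)\,e_w\otimes\mathrm{ev}_{w+1}$, so $\mathcal A$ is trace class. The bound on $\mu$ gives $\|\mathcal A^l\|\le C^l/l!$. Thus $\mathcal A$ has no nonzero eigenvalue, and $\det(I+\mathcal A)=1$.

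Now $G(v)\,((I+\mathcal A)h)(v)=(Gh)(v)+(Gh)(v+1)$. In $\mathcal K(I+\mathcal A)h$, the integral over $v$ is therefore the difference of two integrals of the same function, along $\gamma^+$ and along $\gamma^++1$. The poles between them are $v=w+1$ and $v=\alpha_j$. The first contributes $-\mathcal Ah$. With $p_j=\operatorname{Res}_{\alpha_j}G$ we obtain
$$(I+\mathcal K)(I+\mathcal A)=I-\sum_{j=1}^Np_j\int_{\gamma^-}\frac{dw}{2i\pi}\,\frac{\pi}{\sin\pi(w-\alpha_j)\,G(w)}\;e_w\otimes\mathrm{ev}_{\alpha_j}.$$
Taking determinants,
$$\det(I+\mathcal K)=\det\Big[\mathbf 1_{l=j}-p_j\int_{\gamma^-}\frac{dw}{2i\pi}\,\frac{\pi}{(\alpha_l-w)\sin\pi(w-\alpha_j)\,G(w)}\Big]_{l,j=1}^N .$$

Move the contour to $\mathcal C$. Since $1/G$ vanishes at every $\alpha_j$, a pole is crossed only when $l=j$, and its residue cancels $\mathbf 1_{l=j}$. Andréief's identity gives
$$\det(I+\mathcal K)=\frac{\prod_j(-p_j)}{N!}\int_{\mathcal C^N}D(z,\alpha)\prod_i\frac{dz_i}{2i\pi\,G(z_i)} .$$
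Finally $-p_j=f(\alpha_j)^{-1}\prod_{l\ne j}\Gamma(\alpha_l-\alpha_j)$. By (2), this is the left side of (16). ∎

### 5.3 Induction on the number of points

**Proposition 5.4.** *For $0\le a\le m$ and $\alpha\in\Omega_a^N$,*
$$\mathbb E_\alpha\exp\Big(-\sum_{b=0}^a\varsigma_b\mathcal Z_b\Big)=\mathcal S_a[I_a^\alpha].\tag{18}$$

*Proof.* Both sides are analytic on the connected set $\Omega_a^N$. It suffices to treat distinct real $\alpha_j$ near $\theta$. The case $a=0$ is (11), or is trivial without the wall. Assume (18) at level $a-1$, and keep the notation of Section 5.2. Constants may now depend on $\theta$ and $\alpha$.

*Step 1: the integrand.* Let $X,W,V$ be the variables of the levels below $a$, and put
$$\phi_0(z)=\log\frac{\Gamma(z-X)\Gamma(z-V)\Gamma(z+W)}{\Gamma(z+X)\Gamma(z+V)\Gamma(z-W)} .$$
For fixed $X,W,V$, this function is analytic near $\Omega$ and $\phi_0'=O(1/|z|)$. Let $G$ and $f$ be as in Lemma 5.3 with $\phi=\phi_0$. For a finitely supported real measure $\rho$ of total mass zero in the right half-plane, define
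$$\Theta(\rho)=\tfrac12\iint\log\Gamma(z+z')\,d\rho\,d\rho,\qquad\Theta^*(\rho)=\tfrac12\iint\log\Gamma(z+\overline{z'})\,d\rho\,d\rho .$$
From the definition of $M$, if $(w,v)$ is the charge at level $a$ and $\rho$ is its measure,
$$I_a^\alpha=I_{a-1}^\alpha\,D(w,v)\,e^{\Theta(\rho)}\prod_i\frac{G(v_i)}{G(w_i)} .\tag{19}$$

Apply Lemma 4.1 with $r=r_a$, $F=\exp(-\sum_{b<a}\varsigma_b\mathcal Z_b)$ and $\varsigma=\varsigma_ae^{(2N+r_a)\psi(\theta)}$. Since $\mathcal C\subset\Omega_{a-1}$, the induction hypothesis gives $\mathbb E_zF$ on $\mathcal C^N$. With $\rho_z=\sum_i([z_i]-[\alpha_i])$ we have $I_{a-1}^z=I_{a-1}^\alpha\exp\int\phi_0\,d\rho_z$. Using (9), the right side of (12) becomes
$$\int_{\mathcal C^N}\Sigma_\alpha(dz)\ \mathcal S_{a-1}\Big[I_{a-1}^\alpha\,e^{\Theta(\rho_z)}\prod_i\frac{f(z_i)}{f(\alpha_i)}\Big].\tag{20}$$

*Step 2: absolute convergence of (20).* To $z\in\mathcal C^N$ associate a charge of size $N$ on $\gamma_a$. Its point $w_j\in\gamma_a^-$ has the same height as $z_j$, and its point $v_j\in\gamma_a^+$ has height $j$. Let $\rho$ be its measure. Then $\tilde\rho=\rho_z-\rho$ has mass zero and total variation at most $4N$, and is supported in a fixed compact subset of $\Omega$.

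We compare the integrand of (20) with (19) for this charge. The product form (2) gives $|D(z,\alpha)|\le C|D(w,v)|$, factor by factor. Here we use that $|(z-z')\sin\pi(z-z')|$ is comparable to $|Y\sinh\pi Y|$ on a Lipschitz graph. The factors $G_a^\alpha(z)\Gamma(2z)^{1/2}$ cost another constant, because $z_j=w_j$ outside a bounded set.

The remaining differences are
$$\Theta(\rho_z)-\Theta(\rho)=\int\Big(\int\log\Gamma(z+z')\,\tilde\rho(dz')\Big)\rho(dz)+O(1)$$
and
$$\int\phi_0\,d\tilde\rho=\tfrac12\int\tilde\varphi\,d\rho_0+\sum_{1\le b<a}\int\tilde\varphi\,d\rho_b,\qquad\tilde\varphi(z)=\int\log\frac{\Gamma(z'+z)}{\Gamma(z'-z)}\,\tilde\rho(dz').$$
Since $\tilde\rho$ has mass zero, both test functions have derivative $O(1/(1+|z|))$ on the relevant strips, uniformly in $\tilde\rho$. By Lemma 3.2 and (13), the integrand of (20) is at most $C^{n+\sum k_b}\prod e^{-\kappa T(y)}$. The product runs over all variables, including the $z_j$. So Lemma 4.1 applies, and the $z$-integral can be performed first.

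*Step 3: Gaussian decoupling.* Fix $X,W,V$. Let $\mathsf B$ be a real Brownian motion, and consider the Gaussian analytic function
$$\phi_1(z)=\int_0^\infty\frac{e^{-\omega z}-e^{-\omega}}{\sqrt{\omega(1-e^{-\omega})}}\,d\mathsf B_\omega,\qquad\operatorname{Re}z>0 .$$
It satisfies $\mathbb E[\phi_1'(z)\phi_1'(z')]=\psi'(z+z')$. For $\rho$ of mass zero this gives $\mathbb E(\int\phi_1d\rho)^2=2\Theta(\rho)$ and $\mathbb E|\int\phi_1d\rho|^2=2\Theta^*(\rho)$. Hence
$$\mathbb E\,e^{\int\phi_1d\rho}=e^{\Theta(\rho)},\qquad\mathbb E\,\big|e^{\int\phi_1d\rho}\big|\le e^{\Theta^*(\rho)} .$$

By property 3 of Lemma 5.1, $\operatorname{Re}z\ge\kappa(1+|z|)^{1/2}$ on a neighbourhood of $\Omega$ of fixed small width. So $\mathbb E|\phi_1'(z)|^{12}\le C(\operatorname{Re}z)^{-6}$ is integrable over this neighbourhood. By the mean value inequality, $\phi_1'(z)\to0$ at infinity in $\Omega$, almost surely. Thus (16) holds almost surely with $\phi=\phi_0+\phi_1$.

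We take the expectation of this identity. To justify Fubini's theorem on the right side, put the charge $(-\bar v,-\bar w)$ on $\gamma_{-a}$. For these two charges, $|D(w,v)|e^{\Theta^*(\rho)}=|\mathcal W|^{1/2}$. The proof of Lemma 5.2 then gives the bound $C^ke^{-\kappa\|\nu\|^2}\prod e^{-\kappa T(y)}$ on the expected modulus of the integrand. The left side reduces to this bound by the comparison of Step 2, with $\Theta^*$ in place of $\Theta$. We obtain
$$\int_{\mathcal C^N}\Sigma_\alpha(dz)\,e^{\Theta(\rho_z)}\prod_i\frac{f(z_i)}{f(\alpha_i)}=\sum_{k\ge0}\frac1{k!^2}\iint D(w,v)\,e^{\Theta(\rho)}\prod_i\frac{G(v_i)}{G(w_i)}\frac{dv_i}{2i\pi}\frac{dw_i}{2i\pi}.$$
Inserting this into (20) and using (19) proves (18). ∎

## 6 The limit to the KPZ equation

From now on $\alpha=(\theta,\dots,\theta)$, and $\theta\to\infty$ along the sequence of (K4).

### 6.1 Proof of Theorem 2.1

*Continuation in $u$.* Consider the case without the wall, and fix $u_0\le0$. Choose a smooth compactly supported $\eta\ge0$ with
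$$\eta(0)\ge-u_0,\qquad|\eta'(y)|\le\frac{\varepsilon}{2\log(e+|y|)} .$$
This is possible because $1/\log(e+|y|)$ is not integrable. Replace $\gamma_a$ by $\gamma_a+\eta$ for all $a\ge1$. For $u>0$ and large $\theta$ no pole is crossed, so (18) still holds.

The new curves and their mirror images satisfy (6). Over the support of $\eta$, the functions $\Lambda_a$ are bounded on them, uniformly in $\theta$. Hence the proof of (13) still applies. It does so uniformly in large $\theta$, and locally uniformly for $u$ in a complex neighbourhood of $[u_0,\infty)$, since the poles of $\Gamma(u+w)$ stay to the left of the contours.

The series is therefore analytic in $u$ on that neighbourhood. The expectation in (18) depends on $u$ only through finitely many inverse-gamma densities, so it is analytic for $\operatorname{Re}u>-\theta$. Thus (18) holds at $u=u_0$ on the new contours.

*Limit of the series.* Parametrize the variables by their heights. By Lemma 5.1, $\gamma_a\to c_a$ and $\gamma_a'\to0$ locally uniformly. So $I_m^\alpha$ converges pointwise to $MU\prod_a\varsigma_a^{s_a}$. By (13) it is dominated by $C^{n+\sum k_a}\prod(1+|y|)^{-2}$. This bound is integrable, and its integrals are summable against $1/(n!\prod k_a!^2)$. The series in (18) therefore tends to the series in (3), which converges absolutely.

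*Limit of the expectation.* The sites $(N+r_a,N)$ lie slightly beyond the antidiagonal of (K4), so a short comparison is needed. Let $r=r_a>0$, and condition on the weights with $i+j\le2N$.

Then $\widetilde{\mathcal Z}(N+r,N)$ is an average over the $2^r$ backward paths from $(N+r,N)$ to the antidiagonal. Each path carries the value of $\widetilde{\mathcal Z}$ at its endpoint, times $r$ independent off-diagonal weights, normalized to have mean $1$ and variance $O(1/\theta)$. The endpoint is typically within $O(\sqrt r)=o(\theta)$ of $(N+r/2,N-r/2)$. By (K4), the conditional mean differs from $\widetilde{\mathcal Z}(N+r/2,N-r/2)$ by $o(1)$ in probability.

Two independent paths share at most $r=O(\theta)$ sites, and $O(\sqrt r)$ sites on average. The conditional variance is thus at most
$$C\theta^{-1/2}\max_{0\le j\le r}\widetilde{\mathcal Z}(N+j,N-j)^2 ,$$
which tends to $0$ in probability. Finally,
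$$\psi(\theta)=\log(\theta-\tfrac12)+\frac1{24\theta^2}+O(\theta^{-3}),$$
so $\mathcal Z_a/\widetilde{\mathcal Z}(N+r_a,N)\to e^{t/12}$. Hence $(\mathcal Z_a)_a$ converges in law to $(e^{H(x_a,t)})_a$, and (3) follows. ∎

### 6.2 Proof of Theorem 2.3

Letting $\theta\to\infty$ in (13), with all $\varsigma_a=1$, gives
$$|MU|\le C^{n+\sum k_a}\exp\Big(-\kappa\sum_z(\operatorname{Im}z)^2-\kappa\sum_a\|\nu_a\|^2\Big).$$
We have $\operatorname{Re}s_0=\delta n/2$. For $a\ge1$, (5) gives $|\operatorname{Re}s_a-\delta k_a|\le\|\eta'\|\,\|\nu_a\|$. Also $|\operatorname{Im}s_a|\le\sum_z|\operatorname{Im}z|$. For $|\arg\varsigma_a|<\pi$, the series (3), with absolute values inside the integrals, is therefore at most
$$C\prod_a\exp\big(C|\varsigma_a|^\delta+C\log^2|\varsigma_a|\big).\tag{21}$$
Its sum $\mathcal L(\varsigma)$ is analytic there, and equals the Laplace transform when all $\operatorname{Re}\varsigma_a>0$.

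Let $\mathsf g_a$ be independent standard Gaussian variables, independent of $H$. For $\tau>0$,
$$\mathbb P\big(e^{H(x_a,t)}+\sqrt{2\tau}\,\mathsf g_a\le e^{h_a}\text{ for all }a\big)=\int\mathcal L(\varsigma)\prod_ae^{\varsigma_ae^{h_a}+\tau\varsigma_a^2}\frac{d\varsigma_a}{2i\pi\varsigma_a},$$
with every $\varsigma_a$ on $1+i\mathbb R$. By (21) and the Gaussian factor, each line can be deformed to the pair of rays $1+e^{\pm2i\pi/3}\mathbb R_+$. Since $\delta<1$, the factor $e^{\varsigma_ae^{h_a}}$ dominates (21) on these rays. We may then let $\tau\to0$ and integrate term by term. Hankel's formula
$$\int e^{\varsigma e^h}\varsigma^{s-1}\frac{d\varsigma}{2i\pi}=\frac{e^{-hs}}{\Gamma(1-s)}$$
gives (4), with absolute convergence, at every continuity point of the distribution function.

For $h$ in a bounded complex set, $|\prod_ae^{-h_as_a}|\le C^{n+\sum k_a}e^{C\sum_z|\operatorname{Im}z|}$. This extra factor does not affect the estimates above. So the series (4) converges locally uniformly and is entire. By right-continuity of the distribution function, (4) holds for all real $h$. ∎

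## 7 Conclusion

For a droplet at the wall, we have obtained the fixed-time joint law of the half-line KPZ heights at arbitrary positive positions, for every real boundary parameter. For $A>-1/2$ the formula also includes the wall, and contains the Pfaffian of [8, 9] as its first level. Convergence rests on Proposition 3.1: up to terms linear in the number of variables, the interactions between levels and with their mirror images cost little more than half of the self-energy.

For $A\le-1/2$ our formula reaches the wall only through the limit $x_1\to0$. A direct formula would require following the poles of $\Gamma(u-X)$, as [9] does for one point. We have not treated unequal times or the large-time limit.

## Appendix A. Construction of the contours

We prove Lemma 5.1. Put
$$R(y)=\operatorname{Re}\psi(\theta+iy)-\psi(\theta)=\sum_{j\ge0}\frac{y^2}{(\theta+j)((\theta+j)^2+y^2)},$$
$$S(y)=\log\Big|\frac{\Gamma(\theta)}{\Gamma(\theta+iy)}\Big|=\frac12\sum_{j\ge0}\log\Big(1+\frac{y^2}{(\theta+j)^2}\Big).$$
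Comparing the sums with integrals gives $\theta^2R\asymp T$ and $\theta S\asymp\theta y^2/(\theta+|y|)\asymp\sigma T$, with absolute constants.

Fix $K>c_m$, and consider $z=c+iy$ with $|c|\le K\sigma(y)+2$. Then $c/|\theta+iy|=O(1/\theta)$. We expand
$$\Lambda_a'(z)=-N[\psi(\theta-z)+\psi(\theta+z)-2\psi(\theta)]-r_a[\psi(\theta+z)-\psi(\theta)]-B$$
in $c$, using $\psi^{(j)}(\zeta)=O(|\zeta|^{-j})$ for $j\ge1$, $|\zeta|\ge1$ and $|\arg\zeta|\le3\pi/4$. This gives
$$-\operatorname{Re}\Lambda_a'(z)=B+(2N+r_a)R(y)+O(1),\tag{22}$$
$$\operatorname{Im}\Lambda_a'(z)=-(2N+r_a)\,c\operatorname{Im}\psi'(\theta+iy)-r_a\operatorname{Im}\psi(\theta+iy)+O(1/\theta).\tag{23}$$
The errors depend on $K$ but not on $B$. Take $B$ larger than twice the error in (22). Then $\operatorname{Re}\Lambda_a'\le-\kappa(1+T)$ throughout the region.

*Existence.* We have $\operatorname{Re}\Lambda_a(iy)=r_aS(y)$, which settles $a=0$. For $a\ge1$, by (22), the equation $\operatorname{Re}\Lambda_a(c+iy)=\Lambda_a(c_a)$ takes the form
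$$c=\frac{r_aS(y)+c_aB_1}{(2N+r_a)R(y)+B_2},\qquad B_1,B_2\in[B/2,3B/2].\tag{24}$$
For large $\theta$ the right side is comparable to $\sigma(y)$, with constants independent of $K$ and $B$. We can therefore fix $K$ in advance so that there is a solution in $(0,K\sigma(y))$. It is unique by monotonicity, and we call it $\gamma_a(y)$. This function is even and $C^1$, with $\gamma_a(0)=c_a$ and $\gamma_a\asymp\sigma$. Property 1 holds by construction.

*Slope.* Along the curve, $\gamma_a'=\operatorname{Im}\Lambda_a'/\operatorname{Re}\Lambda_a'$. For $0\le y\le\theta$, (23) gives
$$\operatorname{Im}\Lambda_a'=2ty\,(\gamma_a-c_a)+O\big((1+y^2)/\theta\big).$$
Thus $\gamma_a'=-\lambda(y)(\gamma_a-c_a)+O(1/\theta)$ with $0\le y\lambda(y)\le C$. Since $\lambda\ge0$, we get $|\gamma_a-c_a|\le Cy/\theta$, and then $|\gamma_a'|\le C/\theta$.

For $y\ge\theta$, (23) gives $\operatorname{Im}\Lambda_a'=O(\theta)$. In both ranges, therefore,
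$$|\gamma_a'(y)|\le\frac{C}{\theta\log(2+|y|/\theta)}\le\frac{C'\log\theta}{\theta\log(e+|y|)} .$$
This is property 2.

*Separation.* The bound $\gamma_1\ge\kappa\sigma$ separates $\gamma_1$ from $\gamma_0$. For $a\ge2$, (24) shows that $\gamma_a/\gamma_{a-1}$ is close to $x_a/x_{a-1}>1$ when $|y|\ge y_0$, for a large fixed $y_0$ and all large $\theta$. For $|y|\le y_0$ the curves converge uniformly to the distinct constants $c_a$. This proves property 3. ∎

## References

[1] M. Kardar, G. Parisi, Y.-C. Zhang, *Dynamic scaling of growing interfaces*, Phys. Rev. Lett. 56 (1986).

[2] G. Amir, I. Corwin, J. Quastel, Comm. Pure Appl. Math. 64 (2011); T. Sasamoto, H. Spohn, Phys. Rev. Lett. 104 (2010); P. Calabrese, P. Le Doussal, A. Rosso, EPL 90 (2010); V. Dotsenko, EPL 90 (2010).

[3] S. Parekh, *The KPZ limit of ASEP with boundary*, Comm. Math. Phys. 365 (2019).

[4] M. Kardar, *Depinning by quenched randomness*, Phys. Rev. Lett. 55 (1985).

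[5] T. Gueudré, P. Le Doussal, *Directed polymer near a hard wall and KPZ equation in the half-space*, EPL 100 (2012).

[6] A. Borodin, A. Bufetov, I. Corwin, *Directed random polymers via nested contour integrals*, arXiv:1511.07324.

[7] G. Barraquand, A. Borodin, I. Corwin, M. Wheeler, *Stochastic six-vertex model in a half-quadrant and half-line open asymmetric simple exclusion process*, Duke Math. J. 167 (2018).

[8] A. Krajenbrink, P. Le Doussal, *Replica Bethe Ansatz solution to the Kardar-Parisi-Zhang equation on the half-line*, arXiv:1905.05718.

[9] T. Imamura, M. Mucciconi, T. Sasamoto, *Solvable models in the KPZ class: approach through periodic and free boundary Schur measures*, arXiv:2204.08420.

[10] G. Barraquand, A. Krajenbrink, P. Le Doussal, *Half-space stationary Kardar-Parisi-Zhang equation*, arXiv:2003.03809, and its sequel, arXiv:2202.10487.

[11] J. Zeng, Xinyi Zhang, *Stationary log-gamma polymer in half-space*, arXiv:2602.19500.

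[12] S. Das, C. Serio, *The half-space KPZ line ensemble and its scaling limit*, arXiv:2506.07939.

[13] T. Sasamoto, T. Imamura, J. Stat. Phys. 115 (2004); J. Baik, G. Barraquand, I. Corwin, T. Suidan, Ann. Probab. 46 (2018).

[14] Xincheng Zhang, *TASEP in half-space*, arXiv:2409.09974; K. Chen, Xincheng Zhang, *Half-space polynuclear growth: a multipoint Fredholm–Pfaffian formula*, arXiv:2610.16989.

[15] G. Barraquand, A. Borodin, I. Corwin, *Half-space Macdonald processes*, Forum Math. Pi 8 (2020).

[16] V.-L. Nguyen, N. Zygouras, *Variants of geometric RSK, geometric PNG and the multipoint distribution of the log-gamma polymer*, arXiv:1509.03515.

[17] E. Dimitrov, *Two-point convergence of the stochastic six-vertex model to the Airy process*, arXiv:2006.15934.

[18] A. Borodin, I. Corwin, D. Remenik, *Log-gamma polymer free energy fluctuations via a Fredholm determinant identity*, Comm. Math. Phys. 324 (2013).

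[19] L. Onsager, *Electrostatic interaction of molecules*, J. Phys. Chem. 43 (1939).

[20] I. Corwin, N. O'Connell, T. Seppäläinen, N. Zygouras, *Tropical combinatorics and Whittaker functions*, Duke Math. J. 163 (2014).

[21] N. O'Connell, T. Seppäläinen, N. Zygouras, *Geometric RSK correspondence, Whittaker functions and symmetrized random polymers*, Invent. Math. 197 (2014).

[22] N. O'Connell, *Directed polymers and the quantum Toda lattice*, Ann. Probab. 40 (2012).

[23] X. Wu, *Intermediate disorder regime for half-space directed polymers*, J. Stat. Phys. 181 (2020), arXiv:1804.09815.

[24] G. Barraquand, I. Corwin, *Stationary measures for the log-gamma polymer and KPZ equation in half-space*, Ann. Probab. 51 (2023).
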